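\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\hr}{\mathrm{hr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{\textbf{When the likelihood ratio order gives the more powerful comparison of two treatments, and how much it can lose}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two treatments with an ordinal response can be compared under the likelihood ratio order, or under the weaker hazard rate and stochastic orders. The phi-divergence tests of Mart\'{\i}n, Mata and Pardo use the first, on the grounds that the most restrictive order should give the most power when it holds. In this paper that principle is examined in terms of limiting local power. For three categories with null probabilities $(p_1,p_2,p_3)$, their tests are at least as powerful as the hazard rate order tests, at every level below $1/2$ and every likelihood ratio ordered alternative, if and only if $p_2\le p_1p_3$. For the stochastic order the condition is $p_2\le3p_1p_3$. Both facts follow from a criterion for nested wedges in the plane: the smaller wedge always wins if and only if the larger one has at least twice its angle. Next, level and power are fixed and the number $J$ of categories tends to infinity after the sample size. In the worst case over null distributions and alternatives, the hazard rate order test needs fewer observations by a factor of exact order $\sqrt J$, the largest order that any test can attain. For the stochastic order test this factor is asymptotically larger than $1$ and at most $2$. The bound $2$ holds for all acute cones and their duals, and is sharp in that class.
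\end{abstract}

\section{Introduction}

The trial of Doll and Pygott (1952) illustrates the choice studied here. Two groups of 32 patients with gastric ulcer were classified into four increasing degrees of healing, with counts $(11,8,8,5)$ under Treatment 1 and $(6,4,10,12)$ under Treatment 2. Let $\pi_{ij}$ be the probability of category $j\in\{1,\dots,J\}$ under Treatment $i$, and let $\bar\pi_{ij}=\sum_{k\ge j}\pi_{ik}$. The null hypothesis is $H_0:\boldsymbol\pi_1=\boldsymbol\pi_2$. The superiority of Treatment 2 may be expressed through the likelihood ratio order, the hazard rate order or the stochastic order:
\begin{align*}
\lr:&\quad \pi_{2j}/\pi_{1j}\text{ is nondecreasing in }j,\\
\hr:&\quad \bar\pi_{2j}/\bar\pi_{1j}\text{ is nondecreasing in }j,\\
\st:&\quad \bar\pi_{2j}\ge\bar\pi_{1j}\text{ for every }j.
\end{align*}
Each order implies the next. Likelihood ratio tests for them are due to Dykstra et al.\ (1995), Dykstra et al.\ (1991) and Robertson and Wright (1981), respectively. Dardanoni and Forcina (1998) treated the three together.

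Mart\'{\i}n, Mata and Pardo (2014) analysed the ulcer data under the first order. They introduced two families of phi-divergence test-statistics and obtained their common chi-bar-squared limit. Their reason for preferring this order is that the smallest of several nested alternatives tends to give the best power against its own members. We ask when this is true, and how far their tests can be improved simply by assuming a weaker order.

The general principle is known as Marden's conjecture. It was disproved in 2003; see Trosset et al.\ (2016) for the history and for further counterexamples. For a normal mean restricted to a convex cone it was studied by Tsai (1992), and Praestgaard (2012) proved that the restricted likelihood ratio test dominates the unrestricted one. That theorem does not compare two proper cones, as is needed here. In high dimension, Wei et al.\ (2019) found the testing radius of a cone test up to constants, and Han et al.\ (2022) obtained a normal approximation to its power, which we use. We know of no earlier necessary and sufficient condition for dominance between two proper cones, and of no earlier bounds on the loss among the three orders.

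Section \ref{s:model} describes the orders as cones, and Section \ref{s:tests} recalls the tests and their limiting power. Section \ref{s:main} contains the results: the exact answer for three categories, and the size of the loss for many categories. Section \ref{s:example} gives a numerical example. The longer proofs are in the Appendix.

\section{Local modeling of the three orders}\label{s:model}

We observe independent samples $\boldsymbol N_i\sim\mathcal M(n_i,\boldsymbol\pi_i)$, with $n=n_1+n_2$ and $n_i/n\to\nu_i\in(0,1)$. Fix a probability vector $p=(p_1,\dots,p_J)$ with positive entries, called the baseline, and put $d=J-1$. Local alternatives are sequences with $\boldsymbol\pi_i=p+O(n^{-1/2})$ and
\begin{equation}\label{local}
\sqrt{n_1n_2/n}\,(\pi_{1j}-\pi_{2j})/p_j\longrightarrow\theta_j,\qquad j=1,\dots,J.
\end{equation}
The vector $\theta$ lies in the $d$-dimensional space $\{x:\sum p_jx_j=0\}$, on which we use the inner product $\ip xy=\sum p_jx_jy_j$. With $q_j=\sum_{k\ge j}p_k$, linearizing the three orders gives the cones
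\begin{gather*}
C_\lr=\{x:x_1\ge\dots\ge x_J\},\qquad
C_\hr=\Big\{x:x_j\ge q_{j+1}^{-1}\sum_{k>j}p_kx_k,\ j\le d\Big\},\\
C_\st=\Big\{x:\sum_{k\le j}p_kx_k\ge0,\ j\le d\Big\}.
\end{gather*}
The dual of a cone $K$ is $K^*=\{x:\ip xy\ge0\text{ for all }y\in K\}$, and $K$ is called acute if $K\subset K^*$. Put $O_j=q_{j+1}^{-1}-1$ and $a_j=O_j-O_{j-1}=p_j/(q_jq_{j+1})$, with $O_0=0$. Every positive vector $(a_1,\dots,a_d)$ arises from some baseline.

\begin{lemma}\label{l:coord}
There is an orthonormal basis $f_1,\dots,f_d$ in which $C_\hr=\R_+^d$, the cone $C_\lr$ is generated by the unit vectors
\[
e_k=O_k^{-1/2}\sum_{j\le k}\sqrt{a_j}\,f_j,\qquad k=1,\dots,d,
\]
and $C_\st=C_\lr^*$. In particular, $\ip{e_j}{e_k}=\sqrt{O_j/O_k}$ for $j\le k$.
\end{lemma}

\begin{proof}
The vectors $1_{\{j\}}/p_j-1_{\{i>j\}}/q_{j+1}$ are orthogonal, have squared norms $q_j/(p_jq_{j+1})$, and are the inward normals of $C_\hr$. Normalize them to obtain $f_j$. The vectors $1_{\{i\le k\}}-(1-q_{k+1})$ have squared norms $q_{k+1}(1-q_{k+1})$, generate $C_\lr$, and are the inward normals of $C_\st$. Normalize them to obtain $e_k$. Before normalization, the inner product of the $j$-th vector of the first kind and the $k$-th of the second is $q_{k+1}/q_{j+1}$ for $j\le k$, and $0$ otherwise. This gives the formula.
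\end{proof}

\section{Phi-divergence test-statistics}\label{s:tests}

Let $\phi$ be convex and twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$, and let $d_\phi(\boldsymbol u,\boldsymbol v)=\sum v_{ij}\phi(u_{ij}/v_{ij})$. Write $\overline{\boldsymbol p}$ for the table of relative frequencies. Write $\widehat{\boldsymbol p}$ and $\widetilde{\boldsymbol p}$ for the maximum likelihood tables under $H_0$ and under an order $o\in\{\lr,\hr,\st\}$. The statistics
\[
T_\phi=\frac{2n}{\phi''(1)}\{d_\phi(\overline{\boldsymbol p},\widehat{\boldsymbol p})-d_\phi(\overline{\boldsymbol p},\widetilde{\boldsymbol p})\},\qquad
S_\phi=\frac{2n}{\phi''(1)}d_\phi(\widetilde{\boldsymbol p},\widehat{\boldsymbol p})
\]
are those of Mart\'{\i}n, Mata and Pardo when $o=\lr$. They are referred to the chi-bar-squared distribution for the order $o$, with weights evaluated at the pooled frequencies.

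Let $Z$ be a standard normal vector. We write $\varphi$ and $\Phi$ for the univariate normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. For a nonzero closed convex cone $C$ with projection $\Pi_C$, and for $0<\alpha<1/2$, define
\[
Q_C(x)=\|\Pi_Cx\|^2,\qquad P_C(\theta)=\Pr\{Q_C(\theta+Z)>c_C^2\},
\]
where $c_C>0$ is determined by $P_C(0)=\alpha$.

Under (\ref{local}), the power of each of the above tests for the order $o$ converges to $P_{C_o}(\theta)$. This is the standard theory of Chernoff (1954); see also Silvapulle and Sen (2005, Chapter 4). Indeed, the sample version $X_n$ of the left side of (\ref{local}) converges in law to $\theta+Z$. Each order is given by $d$ smooth inequalities with independent gradients, so the restricted estimate of $\theta$ is $\Pi_{C_o}X_n+o_p(1)$. A second order expansion of $d_\phi$ then shows that both statistics equal $Q_{C_o}(X_n)+o_p(1)$.

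All our results concern these limiting powers. They therefore hold for every $\phi$, and no choice of $\phi$ removes the losses found below.

For $K\subset C$, we say that $K$ \emph{dominates} $C$ if $P_K(\theta)\ge P_C(\theta)$ for all $\theta\in K$ and all $\alpha\in(0,1/2)$. To measure a failure of dominance, fix $\alpha$ and a target power $\gamma\in(\alpha,1)$, and put
\[
u=z_\alpha+\Phi^{-1}(\gamma)>0.
\]
Let $e$ be a unit vector in $C\cap C^*$. Since $\|\Pi_Cx\|=\max\{\ip xy:y\in C,\|y\|\le1\}$, the function $t\mapsto P_C(te)$ is nondecreasing and tends to $1$. It is analytic, hence strictly increasing. Let $t_C(e)$ be the solution of $P_C(te)=\gamma$, and abbreviate $t_{C_o}$ to $t_o$. By (\ref{local}), $t_\lr(e)^2/t_o(e)^2$ is the limiting ratio of the sample sizes that the two tests need in the direction $e\in C_\lr$. Its worst value is
\[
R_J^o=\sup_p\ \sup_{e\in C_\lr,\ \|e\|=1}\frac{t_\lr(e)^2}{t_o(e)^2},\qquad o\in\{\hr,\st\}.
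\]

\section{Asymptotic results}\label{s:main}

A wedge is a closed convex cone in $\R^2$ with angle in $(0,\pi]$. The first theorem settles the comparison for all nested wedges.

\begin{theorem}\label{t:plane}
Let $K\subset C$ be wedges with angles $\beta<\omega$. Then $K$ dominates $C$ if and only if $\omega\ge2\beta$. In that case $P_K(\theta)>P_C(\theta)$ for all nonzero $\theta\in K$ and all $\alpha\in(0,1/2)$.
\end{theorem}

The proof is in Appendix \ref{a:plane}. Necessity comes from Lemma \ref{l:small}, which is valid in every dimension. It compares the powers at small levels through the ratio
\[
\tau(C,e)=\frac{\Pr(Z\in C+\R e)}{\Pr(Z\in C)}.
\]
Here $C+\R e$ is the tangent cone at $e$ of the polyhedral cone $C$.

\begin{theorem}\label{t:three}
(a) Let $J=3$. Then $C_\lr$ dominates $C_\hr$ if and only if $p_2\le p_1p_3$, and $C_\lr$ dominates $C_\st$ if and only if $p_2\le3p_1p_3$.

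(b) Let $J\ge3$. Then $C_\lr$ does not dominate $C_\hr$ when $p_1=\dots=p_J$, and it does not dominate $C_\st$ when $p_1<p_2=\dots=p_J$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{l:coord}, the angle $\beta$ of $C_\lr$ satisfies
\[
\tan^2\beta=a_2/a_1=p_2/(p_1p_3).
\]
The angles of $C_\hr$ and $C_\st$ are $\pi/2$ and $\pi-\beta$. The condition of Theorem \ref{t:plane} thus becomes $\beta\le\pi/4$ and $\beta\le\pi/3$, respectively.

(b) We apply Lemma \ref{l:small}. Represent $Z$ by centring independent variables $Y_j\sim\mathcal N(0,1/p_j)$. For equal probabilities, $\tau(C_\lr,e_d)=J!/(J-1)!=J$. Since $e_d$ is interior to the orthant, $\tau(C_\hr,e_d)=2^{J-1}>J$.

Now let $w=p_1/p_2<1$ and $p_2=\dots=p_J$. By exchangeability,
\[
1/\tau(C_\lr,e_1)=\Pr(Y_1-Y_j\ge0\text{ for all }j\ge2).
\]
These differences have common correlation $1/(1+w)>1/2$. The orthant probability is strictly increasing in this correlation and equals $1/J$ at $1/2$. Hence $\tau(C_\lr,e_1)<J$.

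On the other hand, $e_1$ is interior to $C_\st$, so $1/\tau(C_\st,e_1)=\Pr(\ip{e_k}Z\ge0\text{ for all }k)$. Here $O_j=(w+j-1)/(J-j)$, so the correlations $\sqrt{O_j/O_k}$, $j<k$, increase with $w$. At $w=1$ the probability is $1/J$, because almost surely exactly one cyclic shift of $Z$ has nonnegative partial sums. Slepian's (1962) inequality gives $\tau(C_\st,e_1)\ge J$.
\end{proof}

The reversals just obtained occur at sufficiently small levels. The next two theorems hold at any fixed $\alpha\in(0,1/2)$ and $\gamma\in(\alpha,1)$. They show that the two weaker orders behave very differently.

\begin{theorem}\label{t:hr}
(a) As $J\to\infty$,
\[
\Big(\frac8{3\pi\sqrt{15}}+o(1)\Big)\frac{\sqrt J}u\le R_J^\hr\le(\sqrt2+o(1))\frac{\sqrt J}u.
\]
The upper bound remains true if the hazard rate order test is replaced by any level $\alpha$ test in the limiting normal model, even one chosen with knowledge of $p$ and $e$.

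(b) For equally probable categories, as $J\to\infty$,
\[
\sup_{e\in C_\lr,\ \|e\|=1}\frac{t_\lr(e)^2}{t_\hr(e)^2}\sim\frac{8\sqrt{3\log J}}{5\pi u}.
\]
For these baselines there are $\theta^{(J)}\in C_\lr$ with $P_{C_\lr}(\theta^{(J)})\to\alpha$ and $P_{C_\hr}(\theta^{(J)})\to1$.
\end{theorem}

\begin{theorem}\label{t:st}
(a) For every sequence of acute closed convex cones $K\subset\R^d$ and unit vectors $e\in K$, with $d\to\infty$,
\[
\limsup\ t_K(e)^2/t_{K^*}(e)^2\le2.
\]
There is a sequence of acute polyhedral cones and vectors for which the ratio tends to $2$.

(b) $\displaystyle1<\liminf_{J\to\infty}R_J^\st\le\limsup_{J\to\infty}R_J^\st\le2$.
\end{theorem}

The proofs are in Appendices \ref{a:hr} and \ref{a:st}. The difference between the two orders comes from the vector $\E\Pi_CZ$, whose role in the power of cone tests was identified by Wei et al.\ (2019). This vector is the same for a cone and its dual. For the orthant $C_\hr$ it has length of order $\sqrt J$, and it can point almost along directions of $C_\lr$ that the likelihood ratio order test detects poorly.

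\section{Numerical example}\label{s:example}

The pooled counts of the ulcer trial are $(17,12,18,17)$. Table \ref{tab} applies Theorem \ref{t:three}(a) to the three baselines obtained by merging two adjacent categories. It also includes the baseline used in the $2\times3$ simulations of Mart\'{\i}n, Mata and Pardo, which lies exactly on the boundary for the stochastic order.

\begin{table}[htbp]\centering
\begin{tabular}{lccc}\hline
baseline&$p_2/(p_1p_3)$&$C_\lr$ dominates $C_\hr$&$C_\lr$ dominates $C_\st$\\\hline
$(17,12,35)/64$&1.29&no&yes\\
$(29,18,17)/64$&2.34&no&yes\\
$(1,1,1)/3$&3&no&yes\\
$(17,30,17)/64$&6.64&no&no\\\hline
\end{tabular}
\caption{Dominance for three categories.}\label{tab}
\end{table}

For the baseline $(1,1,1)/3$, a reversal already occurs at $\alpha=0.05$. The values of $c_C$ for $\lr$, $\hr$ and $\st$ are about $1.95$, $2.06$ and $2.14$. By formula (\ref{slope}) below, the slopes of the three power functions at the origin, in the direction $e_2$, are about $0.084$, $0.087$ and $0.069$. The gain of the hazard rate order test is small here. Theorem \ref{t:hr}(b) shows that it becomes unbounded as equally probable categories are added.

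\section{Concluding remark}

Knowing that the likelihood ratio order holds does not by itself justify the test built on it. With three categories, dominance over the stochastic order test requires $p_2\le1/3$, and dominance over the hazard rate order test requires $p_2\le3-2\sqrt2$. With many categories, the stochastic order test can save at most half of the sample asymptotically, while the hazard rate order test can save almost all of it.

We have not characterized dominance for $J\ge4$. Nor have we found the exact constants in Theorems \ref{t:hr}(a) and \ref{t:st}(b); the cones that attain $2$ in Theorem \ref{t:st}(a) are not of the form $C_\lr$. In every statement the sample size tends to infinity first, so nothing is claimed about sparse tables.

\appendix
\section{Appendix}

We use the following facts about a closed convex cone $C\subset\R^d$; see Goldstein et al.\ (2017, Section 1.2 and Theorem 1.1). There is a random variable $V_C\in\{0,\dots,d\}$ such that $Q_C(Z)$ and $\|Z\|^2-Q_C(Z)$ are distributed as conditionally independent chi-squared variables with $V_C$ and $d-V_C$ degrees of freedom. For polyhedral $C$, $V_C$ is the dimension of the face whose relative interior contains $\Pi_CZ$. The variable $V_{C^*}$ has the law of $d-V_C$. Put $\delta(C)=\E Q_C(Z)$ and $\sigma(C)^2=\mathrm{Var}\,Q_C(Z)$. Then
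\begin{equation}\label{var}
\sigma^2=2\delta+\mathrm{Var}\,V_C,\qquad2\delta\le\sigma^2\le4\delta,
\end{equation}
and $(Q_C(Z)-\delta)/\sigma$ is asymptotically standard normal whenever $\delta\to\infty$. Moreau's decomposition gives
\begin{equation}\label{moreau}
\Pi_{C^*}x=x+\Pi_C(-x),\qquad Q_{C^*}(x)=\|x\|^2-Q_C(-x).
\end{equation}

\subsection{Lemma on small levels}

\begin{lemma}\label{l:small}
Let $K,C\subset\R^d$, $d\ge2$, be polyhedral cones with nonempty interiors, both containing the unit vector $e$. If $\tau(C,e)>\tau(K,e)$, there is $\kappa>0$ such that $P_C(\kappa e/z_\alpha)>P_K(\kappa e/z_\alpha)$ for all sufficiently small $\alpha$.
\end{lemma}

\begin{proof}
Write $z=z_\alpha$ and let $\alpha\to0$. The null tail of $\|\Pi_CZ\|$ lies between $\bar\Phi$ and the tail of $\chi_d$, so $c_C/z\to1$. By a change of measure,
\[
P_C(\kappa e/z)/\alpha=\exp\{-\kappa^2/(2z^2)\}\,\E\big[\exp(\kappa\ip eZ/z)\mid Q_C(Z)>c_C^2\big].
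\]
The component with $d$ degrees of freedom dominates the chi-bar-squared tail. Hence, given rejection, $Z\in C$ with probability tending to $1$, and $Z/z$ converges in law to the uniform distribution on the unit vectors of $C$.

The integrands are uniformly integrable. Indeed, given rejection and $V_C=i$, the norm $\|Z\|$ is stochastically at most $c_C+\chi_i+\chi_{d-i}$, since $\chi_i$ has an increasing failure rate. With $U$ uniform on the sphere, it follows that
\[
P_C(\kappa e/z)/\alpha\longrightarrow\E[\exp(\kappa\ip eU)\mid U\in C].
\]

As $\kappa\to\infty$, the law of $U$ tilted by $\exp(\kappa\ip eU)$ concentrates at $e$, and near $e$ the cone $C$ coincides with $C+\R e$. The tilted probability of $C+\R e$ is $\Pr(Z\in C+\R e)$, by invariance under the orthogonal maps fixing $e$. So the last limit, divided by $\E\exp(\kappa\ip eU)$, tends to $\tau(C,e)$. The same holds for $K$, and it suffices to take $\kappa$ large.
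\end{proof}

\subsection{Proof of Theorem \ref{t:plane}}\label{a:plane}

Some edge $e$ of $K$ is interior to $C$. For this edge, $\tau(K,e)=\pi/\beta$ and $\tau(C,e)=2\pi/\omega$. Lemma \ref{l:small} therefore excludes dominance when $\omega<2\beta$. From now on let $\omega\ge2\beta$, so that $\beta\le\pi/2$, and fix $\alpha\in(0,1/2)$ and $t=\|\theta\|>0$.

\medskip\noindent\emph{Step 1: the extreme directions.}
This reduction is classical; compare Bartholomew (1961). The rejection region of a wedge meets the circle of radius $r$ in an arc $(-h,h)$, possibly empty, centred at the bisector. Let $\psi_0\in[0,\pi]$ be the angle between $\theta$ and the bisector. The derivative of $\int_{-h}^h\exp\{tr\cos(\psi-\psi_0)\}d\psi$ in $\psi_0$ is
\[
\exp\{tr\cos(h+\psi_0)\}-\exp\{tr\cos(h-\psi_0)\}\le0.
\]
So the power is nonincreasing in $\psi_0$, and it suffices to compare $K$ at an edge with $C$ at its bisector.

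Use Cartesian coordinates $(s,y)$ and polar angle $\psi$, and take $\theta=(t,0)$. Let $A_b=\{0\le\psi\le b\}$ and $B_b=\{|\psi|\le b\}$, for $0<b\le\pi/2$. We shall prove
\begin{equation}\label{chain}
P_{A_\beta}(\theta)>P_{B_\beta}(\theta)\ge P_{B_{\omega/2}}(\theta).
\end{equation}
A wedge of angle $2b$ has critical value $c(b)$ given by
\begin{equation}\label{size}
\bar\Phi(c)+vb\,\varphi(c)=\alpha,\qquad v=\sqrt{2/\pi}.
\end{equation}
Thus $c'(b)=v/(1+vbc)>0$. For $s\le c$ define the continuously differentiable function (on $s<c$)
\[
g_{b,c}(s)=\begin{cases}\sqrt{c^2-s^2},&c\cos b\le s\le c,\\(c-s\cos b)/\sin b,&s\le c\cos b.\end{cases}
\]
With critical value $c$, the test for $A_b$ accepts on $\{s\le c,\ y\le g_{b,c}(s)\}$, and the test for $B_b$ accepts on $\{s\le c,\ |y|\le g_{b,c}(s)\}$. Given the first coordinate $s$, the rejection probability $r(s)$ is therefore $1$ for $s>c$. For $s<c$ it is $\bar\Phi(g_{b,c}(s))$ and $2\bar\Phi(g_{b,c}(s))$, respectively. The power is $\exp(-t^2/2)\int r(s)\exp(ts)\varphi(s)ds$.

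\medskip\noindent\emph{Step 2: the second inequality of (\ref{chain}).}
We have $-g_{b,c}'(s)=\cot\min\{b,\arccos(s^+/c)\}$, which is nonincreasing in $b$ and in $c$. For $b>\beta$, the difference $g_{b,c(b)}-g_{\beta,c(\beta)}$ is thus nondecreasing on $s<c(\beta)$. Hence $r_{B_\beta}-r_{B_b}$ is nonpositive to the left of some $s_0$ and nonnegative to its right. The sizes are equal, so
\[
\int(r_{B_\beta}-r_{B_b})\exp(ts)\varphi\,ds=\int(r_{B_\beta}-r_{B_b})\{\exp(ts)-\exp(ts_0)\}\varphi\,ds\ge0.
\]

\medskip\noindent\emph{Step 3: the slopes at the origin.}
For a wedge of angle $2b$, the gradient of the power at $0$ points along the bisector. Its length is
\begin{equation}\label{slope}
D(b)=\varphi(c)(\cos b+vc\sin b),\qquad c=c(b).
\end{equation}
This follows from the divergence theorem: the two boundary half-lines contribute $\varphi(c)\cos b$, and the arc contributes $vc\,\varphi(c)\sin b$.

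We claim that $bD(b)/\sin b$ is strictly decreasing on $(0,\pi/2]$. Put $x=vc(b)$ and $M=\cos b+x\sin b$. The formula for $c'(b)$ gives
\[
\frac d{db}\log\frac{bD(b)}{\sin b}=\frac1{b(1+bx)}-\frac1{M\sin b}+\frac{v^2\sin b}{(1+bx)M}.
\]
Multiplied by $b(1+bx)M\sin b>0$, this becomes
\[
\Big(\sin b\cos b-b+\frac2\pi b\sin^2b\Big)+x(\sin^2b-b^2).
\]
The second term is negative. So is the first, because concavity of the sine gives
\[
b-\sin b\cos b=2\int_0^b\sin^2\psi\,d\psi\ge\frac23b\sin^2b>\frac2\pi b\sin^2b.
\]
This proves the claim. Comparing $b=\beta/2$ with $b=\beta$ yields $\cos(\beta/2)D(\beta/2)>D(\beta)$. These are the slopes of the powers of $A_\beta$ and $B_\beta$ in the direction $(1,0)$. With $\Delta=r_{A_\beta}-r_{B_\beta}$, we conclude that
\begin{equation}\label{moments}
\int\Delta\varphi\,ds=0,\qquad\int s\Delta\varphi\,ds>0.
\end{equation}

\medskip\noindent\emph{Step 4: the set $\{\Delta<0\}$ is an interval.}
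Put $c=c(\beta/2)<\tilde c=c(\beta)$, $g=g_{\beta,c}$ and $\tilde g=g_{\beta,\tilde c}$, so that $\tilde g>g$. We have $\Delta\ge0$ on $s>c$. On $s<c$, we have $\Delta<0$ exactly when $\rho=\bar\Phi(\tilde g)/\bar\Phi(g)$ exceeds $1/2$.

Let $H=\varphi/\bar\Phi$. On $(0,\infty)$, $H(y)$ is increasing and $H(y)/y$ is decreasing, as is seen from
\[
\frac1{H(y)}=\int_0^\infty\exp(-yw-w^2/2)\,dw,\qquad\frac y{H(y)}=\int_0^\infty\exp\{-w-w^2/(2y^2)\}\,dw.
\]
For $s<c$,
\[
(\log\rho)'(s)=\begin{cases}
\{H(\tilde g)-H(g)\}\cot\beta,&s\le c\cos\beta,\\
H(\tilde g)\cot\beta-sH(g)/g,&c\cos\beta\le s\le\tilde c\cos\beta,\\
s\{H(\tilde g)/\tilde g-H(g)/g\},&s\ge\tilde c\cos\beta.
\end{cases}
\]
The first expression is nonnegative and the third is nonpositive. The second is nonincreasing in $s$, because $g$ and $\tilde g$ are nonincreasing and $s\ge0$ there. Thus $\rho$ is unimodal, and $\{\Delta<0\}$ is an interval. By (\ref{moments}) its endpoints satisfy $-\infty\le s_1<s_2\le c$.

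\medskip\noindent\emph{Step 5: the first inequality of (\ref{chain}).}
We use the sign change argument of Karlin and Novikoff (1963). If $s_1=-\infty$, argue as in Step 2 with $s_0=s_2$; the inequality is strict because $\Delta$ is not zero almost everywhere. Otherwise, let $\ell$ be the affine function that agrees with $\exp(ts)$ at $s_1$ and $s_2$. Its slope is positive, and $\Delta(s)\{\exp(ts)-\ell(s)\}\ge0$ by convexity. By (\ref{moments}),
\[
\int\Delta\exp(ts)\varphi\,ds\ge\int\Delta\ell\varphi\,ds>0.
\]
This proves (\ref{chain}) and the theorem. \qed

\subsection{Lemmas on high dimension}

For a closed convex cone $C$ and a unit vector $e\in C\cap C^*$, put
\[
\mu_C=\ip e{\E\Pi_CZ}\ge0,\qquad m_C(t)=\E Q_C(te+Z)-\delta(C).
\]
The function $m_C$ is convex and vanishes at $0$. The normal approximation in part (ii) below is that of Han et al.\ (2022).

\begin{lemma}\label{l:shift}
(i) For $t\ge0$,
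\[
\max\big\{t^2,\ 2t\mu_C+((t-\mu_C)^+)^2\big\}\le m_C(t)\le2t\mu_C+t^2.
\]

(ii) Along any sequence with $\delta(C)\to\infty$, we have $P_C(te)=\Phi(m_C(t)/\sigma(C)-z_\alpha)+o(1)$ whenever $t=o(\sigma(C))$. Moreover,
\[
t_C(e)^2\le m_C(t_C(e))=(u+o(1))\sigma(C).
\]

(iii) $t_C(e)\le\sqrt{\delta(C)/\alpha}+\Phi^{-1}(\gamma)$.
\end{lemma}

\begin{proof}
(i) The gradient $2\Pi_C$ of $Q_C$ is $2$-Lipschitz, which gives the upper bound. In the formula $Q_C(x)=\max_{y\in C}(2\ip xy-\|y\|^2)$, take $x=te+Z$ and $y=\Pi_CZ+\xi e$ with $\xi\ge0$. Taking expectations,
\[
m_C(t)\ge2t\mu_C+2\xi(t-\mu_C)-\xi^2.
\]
Now choose $\xi=t$ and $\xi=(t-\mu_C)^+$.

(ii) By the Gaussian Poincar\'e inequality, $Q_C(te+Z)-Q_C(Z)$ has variance at most $4t^2$. The central limit theorem for $Q_C(Z)$ then gives the approximation. At $t^2=(u+1)\sigma(C)$, part (i) shows that the power eventually exceeds $\gamma$. Hence $t_C(e)=o(\sigma(C))$, and the approximation applies at $t_C(e)$.

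(iii) Markov's inequality gives $c_C^2\le\delta(C)/\alpha$, and $\|\Pi_C(te+Z)\|\ge t+\ip eZ$.
\end{proof}

\begin{lemma}\label{l:mean}
For every baseline, if $e=\sum\lambda_ke_k$ with $\lambda_k\ge0$, then $\mu_{C_\lr}\le2\sum\lambda_k$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:coord}, we may write $\sqrt{O_j}\ip{e_j}Z=W(O_j)$ for a standard Brownian motion $W$. Let $\Pi_{C_\lr}Z=\sum\eta_je_j$ with $\eta_j\ge0$, and set $F(s)=\sum\eta_j\min(s,O_j)/\sqrt{O_j}$. Then $F(O_k)=\sqrt{O_k}\ip{e_k}{\Pi_{C_\lr}Z}$.

The function $F$ is piecewise linear, vanishes at $0$, and is constant after its last knot. At its knots, where $\eta_j>0$, it equals $W$ by complementary slackness. So every nondecreasing affine majorant of $W$ also lies above $F$. Hence
\[
F(O_k)\le2O_k\sup_{s\ge0}\frac{W(s)}{O_k+s}.
\]
By scaling, $\E\ip{e_k}{\Pi_{C_\lr}Z}\le2\,\E\sup_sW(s)/(1+s)$. The last supremum has tail $\exp(-2x^2)$ and mean $\sqrt{\pi/8}<1$.
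\end{proof}

We shall also use products of cones. Split $(a_1,\dots,a_d)$ into consecutive blocks, multiply the $i$-th block by $L^i$, and let $L\to\infty$ with $d$ fixed. By Lemma \ref{l:coord}, the generators of $C_\lr$ converge to those of the product of the cones $C_\lr$ of the separate blocks. The limiting generators are linearly independent. Hence $Q_{C_\lr}$ converges pointwise, and so does $Q_{C_\st}$ by (\ref{moreau}), while $C_\hr$ does not change. Critical values and powers converge as well. By strict monotonicity of the power, so do the values $t_o(e)$ along converging directions. Thus \emph{such products give lower bounds for $R_J^o$}. A block of length one contributes the factor $\R_+$.

Finally, for the orthant $\R_+^d$ we have
\begin{equation}\label{orthant}
\delta=d/2,\qquad\sigma^2=5d/4,\qquad\E\Pi Z=(1,\dots,1)/\sqrt{2\pi}.
\end{equation}

\subsection{Proof of Theorem \ref{t:hr}}\label{a:hr}

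(a) By the Neyman--Pearson lemma, every level $\alpha$ test needs $t\ge u$ to reach power $\gamma$ at $te$. Since $C_\lr\subset\R_+^d$, we have $\delta(C_\lr)\le d/2$, and so $\sigma(C_\lr)\le\sqrt{2d}$ by (\ref{var}). Apply Lemma \ref{l:shift}(ii) along subsequences on which $\delta\to\infty$, and Lemma \ref{l:shift}(iii) along those on which $\delta$ is bounded. This gives $t_\lr(e)^2\le(u+o(1))\sqrt{2d}$ uniformly in $p$ and $e$, which proves the upper bound.

For the lower bound, take one block with $a_1=\dots=a_r=1$, where $r=\lfloor2d/3\rfloor$, followed by $d-r$ blocks of length one. Let $K$ be the product cone, and let $e=r^{-1/2}(f_1+\dots+f_r)$ be the last generator of the first block. By independence of the factors, $\sigma(K)^2\ge5(d-r)/4$. By Lemma \ref{l:mean}, $\mu_K\le2$. Lemma \ref{l:shift} gives $t_K^2+4t_K\ge(u+o(1))\sigma(K)$, and hence
\[
t_K(e)^2\ge(u+o(1))\sqrt{5d/12}.
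\]
For the orthant, $\mu=\sqrt{r/(2\pi)}$, and the same lemma gives $2t_\hr\mu\le(u+o(1))\sqrt{5d/4}$. Thus
\[
t_\hr(e)^2\le(u^2+o(1))\frac{5\pi d}{8r}=\frac{15\pi u^2}{16}+o(1).
\]
Dividing the two bounds proves (a).

(b) For equal probabilities, $V_{C_\lr}$ is distributed as a sum of independent Bernoulli variables with means $1/2,\dots,1/J$. This is the classical formula for equal-weight level probabilities (Robertson et al., 1988, Section 2.4). Hence $\sigma(C_\lr)^2\sim3\log J$, and uniformly in $e$,
\begin{equation}\label{equal}
t_\lr(e)^2\le(u+o(1))\sqrt{3\log J},\qquad t_\hr(e)^2\ge\frac{5\pi u^2}8+o(1).
\end{equation}
The second bound follows from $(u+o(1))\sqrt{5d/4}\le t_\hr^2+2t_\hr\sqrt{d/(2\pi)}$, which holds by Lemma \ref{l:shift} and (\ref{orthant}).

We show that both bounds are attained at $e=d^{-1/2}(f_1+\dots+f_d)$. For the orthant, this vector has $\mu=\sqrt{d/(2\pi)}$, and $m(t)\ge2t\mu$ gives equality in the second bound.

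Next put $i=J-k$. Then $a_k=J/\{i(i+1)\}$ and $O_k\le J/i$. By Lemma \ref{l:coord}, $e=\sum\lambda_ke_k$, where
\[
\lambda_k=\sqrt{\frac{O_k}d}\,\sqrt{\frac iJ}\,\big(\sqrt{i+1}-\sqrt{i-1}\big)\in\Big[0,\frac2{\sqrt{di}}\Big].
\]
So $e\in C_\lr$ and $\sum\lambda_k\le4$. Lemmas \ref{l:shift} and \ref{l:mean} give $m_{C_\lr}(t)\le t^2+16t$, and hence equality in the first bound of (\ref{equal}).

Finally, take $\theta^{(J)}=te$ with $t\to\infty$ and $t=o((\log J)^{1/4})$. Then $m_{C_\lr}(t)=o(\sigma(C_\lr))$, so $P_{C_\lr}(\theta^{(J)})\to\alpha$. Since $t_\hr(e)$ is bounded for every fixed $\gamma<1$, we also have $P_{C_\hr}(\theta^{(J)})\to1$. \qed

\subsection{Proof of Theorem \ref{t:st}}\label{a:st}

\noindent\emph{The upper bound in (a).}
By (\ref{moreau}), $\mu_K=\mu_{K^*}=:\mu$. Lemma \ref{l:shift}(i) then yields the key inequality
\begin{equation}\label{key}
m_K(\sqrt2\,t)\ge2t\mu+t^2\ge m_{K^*}(t),\qquad t\ge0.
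\end{equation}
Indeed, if $\sqrt2\,t\ge\mu$, the left side is at least $2t^2+\mu^2\ge2t\mu+t^2$. Otherwise it is at least $2\sqrt2\,t\mu$, which suffices because $t<\mu/\sqrt2\le2(\sqrt2-1)\mu$.

Since $K\subset K^*$, we have $\delta(K)\le d/2\le\delta(K^*)$. The variables $V_K$ and $V_{K^*}$ have the same variance, so $\sigma(K)\le\sigma(K^*)$ by (\ref{var}). Write $t_*=t_{K^*}(e)$. Lemma \ref{l:shift}(ii) gives $m_{K^*}(t_*)=(u+o(1))\sigma(K^*)\to\infty$.

Along a subsequence with $\delta(K)$ bounded, both $t_K$ and $\mu\le\sqrt{\delta(K)}$ are bounded. Then $t_*\to\infty$ by (\ref{key}), and the ratio tends to $0$. Along a subsequence with $\delta(K)\to\infty$,
\[
m_K(\sqrt2\,t_*)\ge(u+o(1))\sigma(K^*)\ge(1+o(1))\,m_K(t_K).
\]
Convexity gives $m_K(\lambda t_K)\le\lambda m_K(t_K)$ for $0\le\lambda\le1$. Therefore $\sqrt2\,t_*\ge(1+o(1))t_K$, as required.

\medskip\noindent\emph{Sharpness in (a).}
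Define $\kappa>0$ by $3\kappa^2=u\sqrt5/2$, and put $b=\sqrt{\log N}/(\kappa N^{1/4})$. Let
\[
K=\{(x,y)\in\R\times\R^N:0\le y_i\le bx\text{ for all }i\},\qquad e=(1,0).
\]
This cone lies in the orthant, so it is acute. Write $Z=(Z_0,\dots,Z_N)$, and set
\[
Q_+=\sum_{i=1}^N(Z_i^+)^2,\qquad L(s)=\sum_{i=1}^N((Z_i-s)^+)^2.
\]
Maximizing first over $y$ in the variational formula for $Q_K$ gives
\[
Q_K(te+Z)=Q_++\max_{x\ge0}\{2(t+Z_0)x-x^2-L(bx)\}.
\]
At $x=\xi N^{1/4}$, the argument of $L$ is $(\xi/\kappa)\sqrt{\log N}$. The function $L$ is nonincreasing, and $\E L(\sqrt{\log N})=o(\sqrt N)$. For fixed $\xi\in[0,\kappa)$, the number of $i$ with $Z_i>bx+1$ is binomial with mean $N^{1-\xi^2/(2\kappa^2)+o(1)}$, so $L(bx)/\sqrt N\to\infty$ in probability. Consequently, for $t=\lambda N^{1/4}$ with $\lambda\in\R$ fixed,
\[
Q_K(te+Z)=Q_++\sqrt N\,G(\lambda)+o_p(\sqrt N),\qquad G(\lambda)=\max_{\xi\ge\kappa}(2\lambda\xi-\xi^2).
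\]
By (\ref{moreau}), also
\[
Q_{K^*}(te+Z)=Q_++\sqrt N\{\lambda^2-G(-\lambda)\}+o_p(\sqrt N).
\]
Now $(Q_+-N/2)/\sqrt N$ converges in law to $\mathcal N(0,5/4)$. Each test therefore has limiting power $\gamma$ exactly when its shift from $\lambda=0$, in units of $\sqrt N$, equals $u\sqrt5/2=3\kappa^2$.

For $\lambda\ge0$, the shift for $K^*$ is $\lambda^2+2\lambda\kappa$. The shift for $K$ is $2\lambda\kappa$ if $\lambda\le\kappa$, and $\lambda^2+\kappa^2$ otherwise. Both are strictly increasing. Hence $t_{K^*}/N^{1/4}\to\kappa$ and $t_K/N^{1/4}\to\sqrt2\,\kappa$, and the ratio tends to $2$.

\medskip\noindent\emph{Proof of (b).}
The upper bound follows from (a) and Lemma \ref{l:coord}. For the lower bound, let $A$ be the wedge of angle $\pi/3$ given by the block $(a_1,a_2)=(1,3)$, and let $e$ be an edge of $A$. By (\ref{moreau}), $m_{A^*}(t)=t^2-m_A(-t)$.

The function $m_A$ is smooth, and $m_A''(0)$ is twice the expected squared length of the projection of $e$ on the span of the face containing $\Pi_AZ$. That face is the whole wedge with probability $1/6$, and each edge with probability $1/4$. Thus
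\[
m_A''(0)=2\Big(\frac16+\frac14+\frac14\cos^2\frac\pi3\Big)=\frac{23}{24},\qquad
m_{A^*}(t)-m_A(t)=\frac{t^2}{24}+O(t^4).
\]
Both functions are strictly increasing on $[0,\infty)$. We can therefore fix $0<t_1<t_0$ with $m_{A^*}(t_1)=m_A(t_0)$.

Let $k=\lfloor u\sqrt{5d/4}/m_A(t_0)\rfloor$. Take the product $K=A^k\times\R_+^{d-2k}$ and the direction $k^{-1/2}(e,\dots,e,0)$. Since $k=O(\sqrt d)$, both $\sigma(K)^2$ and $\sigma(K^*)^2$ are asymptotic to $5d/4$. Also
\[
m_K(\sqrt k\,t)=k\,m_A(t),\qquad m_{K^*}(\sqrt k\,t)=k\,m_{A^*}(t).
\]
Lemma \ref{l:shift}(ii) gives $t_K/\sqrt k\to t_0$ and $t_{K^*}/\sqrt k\to t_1$. Hence $\liminf R_J^\st\ge(t_0/t_1)^2>1$. \qed

\end{document}
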